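# Feature Coverage Forces Log-Normal Tails: The Minimax Rate of Offline RL in Low-rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning in low-rank MDPs with an unknown representation, under the partial coverage condition of Uehara and Sun (2021). In that condition, a comparator policy has relative condition number at most $C$ in the true feature, and its action probabilities are at most $\omega$ times those of the behavior policy. Their algorithm CPPO competes with such a policy using $O(H^4C\omega d\ln(|\mathcal M|/\delta)/\epsilon^2)$ samples, where $H$ is the effective horizon, $d$ the rank and $\mathcal M$ the model class. We show that, once the rank exceeds a small threshold, the minimax sample complexity is, up to universal constants,

$$
\frac{H^3C\ln(|\mathcal M|/\delta)}{\epsilon^2}\cdot\min_{k\in\mathbb N^+}\frac{H^{1/k}\omega^{(k+1)/2}}{k}.
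$$

The horizon exponent thus passes through $4,\ 7/2,\ 10/3,\dots$ as $\omega$ decreases. For fixed $\omega$, the horizon dependence is $H^3e^{\sqrt{2\ln\omega\ln H}}/\sqrt{\ln H}$. This is $H^{3+o(1)}$, but no algorithm attains $H^3\,\mathrm{polylog}(H)$. The rate comes from a self-improving property of the coverage condition: it forces the state-action density ratio to have log-normal tails, and a low-rank MDP attains these tails. The likelihood-ratio version of CPPO achieves the rate without knowing $C$ or $\omega$, while the total variation version does not.

## 1 Introduction

In offline Reinforcement Learning (RL), a policy must be chosen from logged transitions alone. Logs seldom cover every policy, so a natural goal is to compete with the policies that they do cover. The cost of this goal depends on how coverage is measured.

Uehara and Sun (2021) proposed a measure for low-rank MDPs whose feature $\phi^\star$ is unknown. They make three assumptions:

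- The data come from the occupancy measure of a behavior policy.
- The comparator's covariance matrix of $\phi^\star$ is at most $C$ times that of the data.
- The comparator's action probabilities are at most $\omega$ times the behavior policy's.

Under these assumptions, their Constrained Pessimistic Policy Optimization (CPPO) satisfies

$$
V^{\pi^*}_{P^\star}-V^{\hat\pi}_{P^\star}\lesssim\sqrt{\frac{H^4C\omega\,\mathrm{rank}(\Sigma_\rho)\ln(|\mathcal M|/\delta)}{n}},\qquad H=\frac1{1-\gamma},\tag{1}
$$

where $\Sigma_\rho$ is the feature covariance of the data (their Section 5.3). No bound on the state-action density ratio is assumed. We ask the following question.

> How far can (1) be improved, by any algorithm, under exactly these coverage assumptions?

One might expect $H^4$ to be tight. One might instead expect a variance argument to reduce it to $H^3$, as happens in tabular MDPs with bounded density ratios. In general neither is right. The answer is governed by

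$$
\Gamma=\Gamma(H,\omega):=\min_{k\in\mathbb N^+}\Gamma_k,\qquad\Gamma_k:=\frac{H^{1/k}\omega^{(k+1)/2}}{k}.\tag{2}
$$

| Result | Range of $\omega$ | Sample complexity |
|---|---|---|
| Uehara and Sun (2021), upper bound | all | $H^4\omega\,\mathrm{rank}(\Sigma_\rho)$ |
| **This work, upper and lower bound** | $\omega\ge2$ | $H^3\,\Gamma(H,\omega)$ |
| special case | $\omega\ge H$ | $H^4\omega$ |
| special case | $H^{1/3}\le\omega\le H$ | $H^{7/2}\omega^{3/2}$ |
| special case | $H^{1/6}\le\omega\le H^{1/3}$ | $H^{10/3}\omega^2$ |
| special case | $\omega$ fixed, $H\to\infty$ | $H^3e^{\sqrt{2\ln\omega\ln H}}/\sqrt{\ln H}$ |

*Table 1. Sample complexity in units of $C\ln(|\mathcal M|/\delta)/\epsilon^2$. The lower bound holds in the parameter range of Corollary 7.*

**Our contributions.**

1. We prove a lower bound of order $H^3C\Gamma\ln(|\mathcal M|/\delta)/\epsilon^2$ for every algorithm (Theorem 5). The hard MDPs have three actions. Their rank is $O(1+\sqrt{\ln H/\ln\omega})$ when $C$ is polynomial in $H$.
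2. We show that the coverage assumptions bound the $k$-th moment of the density ratio by $(9C)^k\omega^{k(k+1)/2}/k!$, for every rank and horizon (Theorem 1). This is sharp up to the constant 9 (Proposition 6).
3. We deduce that CPPO with likelihood-ratio constraints matches the lower bound up to a universal constant (Theorem 3). CPPO with total variation constraints can be worse by a factor of $H$ in sample complexity (Proposition 4).

Section 2 discusses related work and Section 3 gives the setting. Section 4 studies the density ratio. Sections 5 and 6 state the upper and lower bounds. All proofs are in the appendices.

## 2 Related work

We discuss offline RL and representation learning, and then the tools that we borrow.

**Offline RL.** In tabular MDPs with a bounded single-policy density ratio, the optimal horizon dependence is $H^3$ up to logarithms (Rashidinejad et al., 2021; Li et al., 2024). Wang et al. (2024b) gave variance-dependent guarantees for likelihood-ratio CPPO with general model classes. Their concentrability coefficient directly transfers squared Hellinger errors from the data to the comparator. Xi and Xie (2026) proved a lower bound of order $H^4$, in our normalization, for learners given a Bellman-complete value class rather than a model class. Jiang and Xie (2025) survey the relations among coverage coefficients. These results do not determine the rate under the assumptions of (1).

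**Representation learning.** The function class setup is from Agarwal et al. (2020), and the closest work is Uehara and Sun (2021). Uehara, Zhang and Sun (2022) gave an oracle-efficient algorithm under the same coverage assumptions, with a somewhat weaker bound. Huang, Chen and Jiang (2023) study offline learning with density features under a different notion of coverage. In the online episodic setting, Huang and Cheng (2026) obtained upper and lower bounds that match up to logarithms, with cubic horizon dependence for time-homogeneous transitions. We know of no earlier appearance of the rate (2) or of Theorem 1.

**Techniques.** Our simulation lemma combines the total variance argument of Azar et al. (2013) with a mean-to-variance inequality of the kind in Wang et al. (2024a). Related combinations appear in Wang et al. (2024b) and Xi and Xie (2026). Two ideas come from Dann et al. (2021): applying the Cayley–Hamilton theorem to low-rank dynamics, and using a chain of slowly advancing states in a lower bound. The last step of our hard instance is the usual family of biased coins. The proof of Theorem 1 applies one $L_2$ inequality to successively higher powers, in the spirit of Moser (1960).

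## 3 Preliminaries

We consider a discounted MDP $(\mathcal S,\mathcal A,P^\star,\gamma,r,d_0)$. The reward $r\in[0,1]$ and the initial distribution $d_0$ are known, and $H=(1-\gamma)^{-1}\ge2$. The spaces $\mathcal S$ and $\mathcal A$ are finite, but no upper bound depends on their sizes.

We write $V^\pi_P$ for the expected discounted return of $\pi$ under the transition $P$, and $d^\pi_P$ for the normalized discounted occupancy measure. A state-action measure and its state marginal share the same symbol. We put $Pf(s,a)=\sum_{s'}P(s'\mid s,a)f(s')$.

The MDP is low-rank: $P^\star(s'\mid s,a)=\mu^\star(s')^\top\phi^\star(s,a)$, with both factors in $\mathbb R^d$. The learner knows finite classes $\Psi\ni\mu^\star$ and $\Phi\ni\phi^\star$, whose products form a class $\mathcal M$ of transitions. It receives a dataset $\mathcal D$ of $n$ independent triples with

$$
(s,a)\sim\rho:=d^{\pi_b}_{P^\star},\qquad s'\sim P^\star(\cdot\mid s,a),
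$$

where $\pi_b$ is a stationary behavior policy.

**Partial coverage.** For a comparator $\pi^*$, let

$$
\nu=d^{\pi^*}_{P^\star},\qquad\Sigma_{\pi^*}=\mathbb E_\nu[\phi^\star\phi^{\star\top}],\qquad\Sigma_\rho=\mathbb E_\rho[\phi^\star\phi^{\star\top}].
$$

Throughout, $C\ge1$ and $\omega\ge2$.

**Definition (Covered policies).** A policy $\pi^*$ is *$(C,\omega)$-covered* if $\Sigma_{\pi^*}\preceq C\Sigma_\rho$ and $\pi^*(a\mid s)\le\omega\pi_b(a\mid s)$ for all $(s,a)$.

For a history-dependent policy, the second condition is imposed at every history. The stationary policy $\nu(s,a)/\nu(s)$, set to $\pi_b$ where $\nu(s)=0$, has the same occupancy measure and value, and is also covered. We therefore take $\pi^*$ to be stationary.

Action coverage implies that $\nu$ vanishes wherever $\rho$ does. On the support of $\rho$ we define the density ratios

$$
w(s)=\frac{\nu(s)}{\rho(s)},\qquad W(s,a)=\frac{\nu(s,a)}{\rho(s,a)}\le\omega\,w(s).
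$$

## 4 Density Ratios under Partial Coverage

The one-step-back argument behind (1) transfers errors from $\rho$ to $\nu$ in $L_2$. Our first result shows that the same assumptions control every moment of $W$.

**Theorem 1 (Moment bound for covered policies).** If $\pi^*$ is $(C,\omega)$-covered, then for every integer $k\ge1$,

$$
\mathbb E_\nu[W^k]\le\frac{(9C)^k\,\omega^{k(k+1)/2}}{k!}.
$$

In particular, by Markov's inequality, $\nu(W\ge9C\omega^k)\le\omega^{-k(k-1)/2}/k!$.

The numerator is the $k$-th moment of a log-normal variable whose logarithm has variance $\ln\omega$. The additional $1/k!$ produces the denominator in (2), and it is needed to match the lower bound up to a constant.

Theorem 1 does not involve the rank. When the rank is small, the tail also ends early.

**Theorem 2 (Uniform bound in rank $d$).** If $\pi^*$ is $(C,\omega)$-covered, then $W\le8(d+1)^2C\omega^{d+2}$.

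Thus, for fixed $d$ and $\omega$, a bounded relative condition number implies a bounded density ratio, uniformly in the horizon.

## 5 Upper Bound for Pessimistic Model-based Offline RL

### 5.1 With Likelihood-ratio Based Constraints

The algorithm CPPO-LR of Uehara and Sun returns

$$
\hat\pi\in\arg\max_\pi\min_{P\in\mathcal M_{\mathcal D}}V^\pi_P,\qquad
\mathcal M_{\mathcal D}=\Big\{P\in\mathcal M:\ \mathbb E_{\mathcal D}[\ln P(s'\mid s,a)]\ge\max_{P'\in\mathcal M}\mathbb E_{\mathcal D}[\ln P'(s'\mid s,a)]-\zeta\Big\}.
$$

Here $\mathbb E_{\mathcal D}$ is the empirical mean, and the policy class is unrestricted.

**Theorem 3 (PAC bound for CPPO-LR).** Set $\zeta=2\ln(|\mathcal M|/\delta)/n$. With probability at least $1-\delta$, simultaneously for all $C,\omega$ and all $(C,\omega)$-covered $\pi^*$,

$$
V^{\pi^*}_{P^\star}-V^{\hat\pi}_{P^\star}\le180\sqrt{\frac{H^3C\,\overline\Gamma\,\ln(|\mathcal M|/\delta)}{n}},\qquad\overline\Gamma:=\min\{\Gamma,\ (d+1)^2\omega^{d+2}\}.
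$$

Since $\Gamma\le\Gamma_1=H\omega$, this always removes the rank factor from (1). Since $\Gamma\le\Gamma_2=\frac12H\omega\sqrt{\omega/H}$, it gives a further improvement whenever $\omega\ll H$.

### 5.2 With Total Variation Constraints

The algorithm CPPO-TV instead keeps every model whose empirical squared total variation distance from the maximum likelihood estimate is at most $\xi$. Uehara and Sun prove (1) for both algorithms, with $\xi$ of order $\ln(|\mathcal M|/\delta)/n$. The improvement in the horizon does not extend to CPPO-TV.

**Proposition 4 (Suboptimality of CPPO-TV).** For every $0<\xi\le H^{-2}$, there is an instance with $d=3$, $|\mathcal M|=2$ and a $(2,2)$-covered optimal policy on which CPPO-TV has suboptimality at least $H^2\sqrt\xi/10$ with probability one.

On that instance, Theorem 3 gives a bound of order $\sqrt{H^3\ln(2/\delta)/n}$ for CPPO-LR.

## 6 Lower Bound for Low-rank MDPs with Representation Learning

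### 6.1 The Lower Bound

**Theorem 5 (Lower bound for low-rank MDPs).** There is a universal constant $c>0$ with the following property. Let $H,\omega,N\ge2$, $n\ge1$ and $0<\delta\le1/4$. Let $\ell\in[1,H]$ and $d\ge\ell+4$ be integers, and suppose that

$$
16\le C\le16\Big(1+\frac{\omega H}{4\ell}\Big)^{\ell}.\tag{3}
$$

Then there is a family of three-action MDPs of rank at most $d$, with $|\Psi|=1$, $|\Phi|\le N$ and common $r,d_0,\pi_b,\rho$, for which the following holds. For every algorithm, there are $P^\star\in\mathcal M$ and a deterministic $(C,\omega)$-covered policy $\pi^*$ such that, with probability greater than $\delta$,

$$
V^{\pi^*}_{P^\star}-V^{\hat\pi}_{P^\star}\ge c\min\left\{H,\ \sqrt{\frac{H^3C\,\underline\Gamma\,\ln(N/\delta)}{n}}\right\},\qquad\underline\Gamma:=\min\{\Gamma,\ \omega^{d-\ell-2}\}.
$$

If $n\ge H^3C\underline\Gamma\ln(N/\delta)$, then $\pi^*$ is an optimal policy of $P^\star$.

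The algorithm may be randomized, may know $\pi_b$ and $\rho$, and may return a history-dependent policy. The upper limit in (3) is mild. One can take $\ell=1$ when $C\le4\omega H$, and $\ell=O(1)$ when $C$ is polynomial in $H$. Taking $\ell=\lfloor H\rfloor$ allows $C$ to be exponential in $H$.

**Idea of the construction.** The comparator repeatedly tries to climb a ladder $z_0,z_1,\dots,z_k$. It passes from $z_{j-1}$ to $z_j$ with probability $t_j$, and otherwise falls back to $z_0$. At the top, it makes one irreversible choice whose outcome depends on the unknown feature. The behavior policy tries each rung with probability about $1/\omega$, so the density ratio at $z_j$ is about $C\omega^j$.

To keep the features covered, the behavior policy occasionally uses a second action, which reaches $z_j$ with certainty. In the feature coordinate of $z_j$, this action contributes $1$ to the covariance, whereas climbing contributes only $t_j^2$. The second action can supply a $1/k$ fraction of the arrivals at each rung without changing the final density ratio by more than a constant factor. Coverage then holds if $t_j\lesssim1/(k\omega^j)$.

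The comparator has about $H$ attempts, so it reaches the top if $t_1\cdots t_k\approx1/H$. Balancing these requirements gives (2).

The same ladder shows that the bounds of Section 4 cannot be improved much.

**Proposition 6 (Sharpness of the density ratio bounds).** Let $k\ge2$ be an integer, $H=k^k\omega^{k(k-1)/2}$ and $16\le C\le4\omega H$. There are an MDP with $d=k+4$, a behavior policy and a $(C,\omega)$-covered policy for which

$$
\mathbb E_\nu[W^k]\ge\frac1{180}\Big(\frac C{48e}\Big)^k\frac{\omega^{k(k+1)/2}}{k!},\qquad\max W\ge\frac{C\omega^{d-4}}{48}.
$$

### 6.2 The Minimax Rate

**Corollary 7 (Minimax sample complexity).** Under the parameter conditions of Theorem 5, suppose that

$$
d\ge\ell+4+\sqrt{2\ln H/\ln\omega},\qquad0<\epsilon<cH.
$$

Consider the number of samples needed to be within $\epsilon$ of every $(C,\omega)$-covered policy with probability $1-\delta$. Its worst case over model classes of rank at most $d$ and size at most $N$ is

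$$
\Theta\Big(\frac{H^3C\,\Gamma(H,\omega)\ln(N/\delta)}{\epsilon^2}\Big),
$$

with universal constants.

To read off Table 1, note that $k\Gamma_k\le(k+1)\Gamma_{k+1}$ exactly when $H\le\omega^{k(k+1)/2}$. The transitions therefore occur near $\omega=H,H^{1/3},H^{1/6},H^{1/10},\dots$. For fixed $\omega$, put $k_*=\sqrt{2\ln H/\ln\omega}$. Then

$$
\Gamma_k=\frac{\sqrt\omega}{k}\,\omega^{k_*+(k-k_*)^2/(2k)}.
$$

As $H\to\infty$, the minimum is attained at $k=(1+o(1))k_*$, and

$$
\Gamma=(1+o(1))\sqrt{\frac{\omega\ln\omega}{2\ln H}}\;e^{\sqrt{2\ln\omega\ln H}}.
$$

**Remark (Small ranks).** Below the rank threshold of Corollary 7, the sample complexities in Theorems 3 and 5 differ by a factor $O(d^2\omega^{\ell+4})$. We do not close this gap. For fixed $\omega$ and $\ell$, the two theorems still show that rank $(1+o(1))k_*$ is necessary and sufficient for the full factor $\Gamma$ to appear.

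**Remark (Normalization).** Our upper bounds need no norm conditions. The hard instances are latent variable models, so they satisfy the normalization of Agarwal et al. (2020). Uehara and Sun state the stricter condition $\sum_s\|\mu(s)\|_2\le\sqrt d$. It holds after padding the features with zeros to dimension $d^2$, which changes neither the transitions nor $\mathrm{rank}(\Sigma_\rho)$.

## 7 Conclusion

We determined the minimax rate of offline representation learning under the coverage condition of Uehara and Sun. In the range of Corollary 7, their bound can be improved by a factor of order $H\omega/\Gamma$ in sample complexity once the rank factor is removed, and by no more. Their likelihood-ratio algorithm already achieves this. Our results leave open the exact rate at very small ranks and the regime in which $C$ or $\omega$ is close to one. They do not address computational efficiency.

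## Appendix A: Missing Proofs in Section 4

We repeatedly use the flow equation

$$
\nu(s')=(1-\gamma)d_0(s')+\gamma\sum_{s,a}\nu(s,a)P^\star(s'\mid s,a),\tag{4}
$$

which also holds for $\rho$. For any function $g$ on $\mathcal S$, the function $P^\star g$ is linear in $\phi^\star$. Hence coverage gives

$$
\mathbb E_\nu[(P^\star g)^2]\le C\,\mathbb E_\rho[(P^\star g)^2].\tag{5}
$$

### A.1 Proof of Theorem 1

Let $M_k=\mathbb E_\nu[W^k]=\mathbb E_\rho[W^{k+1}]$, so that $M_0=1$.

**First step: rewrite the coverage condition.** Add a symbol $\circ$ to $\mathcal S\times\mathcal A$, with $P^\star(\cdot\mid\circ)=d_0$ and $W(\circ)=1$. Draw

$$
X\sim\gamma\rho+(1-\gamma)\delta_\circ,\qquad S'\sim P^\star(\cdot\mid X).
$$

In this proof, $\mathbb E$ without a subscript refers to this pair. By (4), $S'$ has the state distribution $\rho$, and

$$
w(S')=\mathbb E[W(X)\mid S'].\tag{6}
$$

By (5) and $C\ge1$, every $g$ satisfies $\mathbb E[(W(X)-C)\,(P^\star g(X))^2]\le0$.

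Put $U=(W(X)-C)_+$ and $\kappa(s')=\Pr(U=0\mid S'=s')$. Separating positive and negative parts, and then using Jensen's inequality, gives

$$
\begin{aligned}
\mathbb E[U\,(P^\star g(X))^2]&\le\mathbb E[(C-W(X))_+(P^\star g(X))^2]\\
&\le C\,\mathbb E[\mathbf 1\{U=0\}\,g(S')^2]=C\,\mathbb E_\rho[\kappa g^2].
\end{aligned}\tag{7}
$$

**Second step: gain one moment.** We show that, for $k\ge1$,

$$
\mathbb E_\rho[(w-C)_+^{k+1}]\le\frac Ck\,M_{k-1}.\tag{8}
$$

With the convention $0^0=1$, define

$$
f(s')=\mathbb E[U^{(k+1)/2}\mid S'=s'],\qquad g=(1-\kappa)^{k-1}f,\qquad J=\mathbb E_\rho[fg].
$$

By (6) and convexity, $(w-C)_+\le\mathbb E[U\mid S']$. Given $S'$, the variable $U$ is nonzero with probability $1-\kappa$. Hölder's inequality with exponent $(k+1)/2$ therefore gives

$$
(w-C)_+^{k+1}\le(1-\kappa)^{k-1}f^2=fg.
$$

It remains to bound $J$. We have $J=\mathbb E[U^{(k+1)/2}P^\star g(X)]$. By Cauchy–Schwarz and (7),

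$$
J^2\le\mathbb E[U^k]\;\mathbb E[U(P^\star g(X))^2]\le C\,\mathbb E[U^k]\;\mathbb E_\rho[\kappa(1-\kappa)^{k-1}fg]\le\frac Ck\,\mathbb E[U^k]\,J.
$$

The last inequality holds because $k\kappa(1-\kappa)^{k-1}$ is a binomial probability. Since $U=0$ when $X=\circ$, we have $\mathbb E[U^k]\le\mathbb E_\rho[W^k]=M_{k-1}$. This proves (8).

**Third step: solve the recursion.** If $w>(k+1)C$, then

$$
w^{k+1}\le(1+1/k)^{k+1}(w-C)^{k+1}\le4(w-C)^{k+1}.
$$

Splitting at $w=(k+1)C$ and using (8), we obtain

$$
M_k\le\omega^k\,\mathbb E_\nu[w^k]\le\omega^k\Big((k+1)^kC^k+\frac{4C}kM_{k-1}\Big).
$$

Let $a_k=k!\,M_k/(C^k\omega^{k(k+1)/2})$. Using $k!\le((k+1)/2)^k$ and $\omega\ge2$,

$$
a_k\le4a_{k-1}+k!\,(k+1)^k\omega^{-k(k-1)/2}\le4a_{k-1}+\big((k+1)^22^{-(k+1)/2}\big)^k.
$$

Over positive integers $x$, the maximum of $x^22^{-x/2}$ is $4.5$, attained at $x=6$. Thus $a_k\le4a_{k-1}+4.5^k$ and $a_0=1$. Induction gives $a_k\le9^k$. ∎

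### A.2 Proof of Theorem 2

Let $R=(d+1)^2C$ and $A=\{s:w(s)>R\}$. Since $W\le\omega w$, it suffices to prove $w\le e^2R\omega^{d+1}$ on $A$. Let $K(s,s')=\sum_a\pi^*(a\mid s)P^\star(s'\mid s,a)$, which is a matrix of rank at most $d$.

**First step: run the comparator backward.** Define a Markov chain $(Y_t)$ on the support of $\nu$ together with an absorbing symbol $\circ$, where $w(\circ)=1$. From $s'$, it moves to $s$ with probability $\gamma\nu(s)K(s,s')/\nu(s')$. It moves to $\circ$ with the remaining probability $(1-\gamma)d_0(s')/\nu(s')$.

Action coverage and the flow equation for $\rho$ give

$$
\mathbb E\Big[\frac1{w(Y_1)}\,\Big|\,Y_0=s'\Big]\le\frac{\gamma\sum_s\rho(s)K(s,s')+(1-\gamma)d_0(s')}{\nu(s')}\le\frac\omega{w(s')}.
$$

So $\omega^{-t}/w(Y_t)$ is a nonnegative supermartingale. Let $\tau$ be the exit time from $A$. Since $w(Y_\tau)\le R$, optional stopping gives

$$
\Pr(\tau\le t\mid Y_0=s)\le\frac{R\,\omega^t}{w(s)},\qquad s\in A.\tag{9}
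$$

**Second step: bound the eigenvalues.** Let $T$ be the transition matrix of $(Y_t)$ restricted to $A\times A$. It is similar to $\gamma K_A^\top$, where $K_A$ is the same restriction of $K$. In particular, its rank is at most $d$.

Suppose $\gamma K_Af=\lambda f$ with $f\ne0$, and extend $f$ by zero outside $A$. We use Jensen's inequality, then (5) on the real and imaginary parts, then (4):

$$
|\lambda|^2\,\mathbb E_\nu|f|^2\le\gamma^2\,\mathbb E_\nu|P^\star f|^2\le C\gamma\,\mathbb E_\rho[P^\star|f|^2]\le C\,\mathbb E_\rho|f|^2\le\frac CR\,\mathbb E_\nu|f|^2.
$$

Hence every eigenvalue of $T$ has modulus at most $\vartheta:=1/(d+1)$.

**Third step: apply Cayley–Hamilton.** Factor $T=T_1T_2$ through $\mathbb R^d$, and let $\chi(z)=\sum_{j=0}^d\chi_jz^j$ be the monic characteristic polynomial of $T_2T_1$. Then $T\chi(T)=0$, and all roots of $\chi$ have modulus at most $\vartheta$.

Since $(T^t\mathbf 1)(s)=\Pr(\tau>t\mid Y_0=s)$, we get

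$$
\chi(1)=\sum_j\chi_j\Pr(\tau\le j+1\mid Y_0=s).
$$

By (9),

$$
(1-\vartheta)^d\le|\chi(1)|\le\frac{R\omega}{w(s)}\sum_j|\chi_j|\omega^j\le\frac{R\omega}{w(s)}(\omega+\vartheta)^d.
$$

Therefore $w(s)\le R\omega^{d+1}(1+2/d)^d\le e^2R\omega^{d+1}$. ∎

## Appendix B: Missing Proofs in Section 5

For a transition $P$, define the Hellinger distance $h_P\ge0$ by

$$
h_P(s,a)^2=\sum_{s'}\Big(\sqrt{P(s'\mid s,a)}-\sqrt{P^\star(s'\mid s,a)}\Big)^2.
$$

### B.1 A Simulation Lemma

**Lemma 8 (Simulation lemma with an unbounded density ratio).** Suppose that $R>0$ satisfies $\mathbb E_\nu[W\mathbf 1\{W>R\}]\le R/H$, and that $\mathbb E_\rho[h_P^2]\le\xi$. Then

$$
|V^{\pi^*}_{P^\star}-V^{\pi^*}_P|\le18\sqrt{H^3R\xi}.
$$

*Proof.* Let $V$ and $Q=r+\gamma PV$ be the value functions of $\pi^*$ under $P$. Both take values in $[0,H]$. Define

$$
D=(P^\star-P)V,\qquad G=\gamma\,\mathbb E_\nu|D|,\qquad\sigma^2=P^\star(V^2)-(P^\star V)^2.
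$$

Equation (4) gives the usual identity $V^{\pi^*}_{P^\star}-V^{\pi^*}_P=\gamma H\,\mathbb E_\nu[D]$. So the absolute value difference is at most $H\min\{1,G\}$.

**First step: pointwise bounds.** Total variation is at most $h_P$, so $|D|\le Hh_P$. For a second bound, fix $(s,a)$ and write $p=P^\star(\cdot\mid s,a)$ and $q=P(\cdot\mid s,a)$. Multiply the identity

$$
p-q=2\sqrt p\,(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2
$$

by $V(s')-P^\star V(s,a)$ and sum over $s'$. Cauchy–Schwarz gives $|D|\le2\sigma h_P+Hh_P^2$.

**Second step: total variance.** By (4) and Jensen's inequality, $\gamma\,\mathbb E_\nu[P^\star(V^2)]\le\mathbb E_\nu[V^2]\le\mathbb E_\nu[Q^2]$. Since $Q-\gamma P^\star V=r-\gamma D$,

$$
\gamma^2\,\mathbb E_\nu[\sigma^2]\le\mathbb E_\nu[Q^2-(\gamma P^\star V)^2]\le2H(1+G).
$$

**Third step: distribution shift.** We have $\mathbb E_\nu[h_P^2\mathbf 1\{W\le R\}]\le R\xi$. By Cauchy–Schwarz under $\rho$,

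$$
\mathbb E_\nu[h_P\mathbf 1\{W>R\}]\le\sqrt{\xi\,\mathbb E_\nu[W\mathbf 1\{W>R\}]}\le\sqrt{R\xi/H}.
$$

Put $\eta=\sqrt{HR\xi}$. Use the second pointwise bound on $\{W\le R\}$ and the first on its complement. This gives

$$
G\le2\sqrt2\,\eta\sqrt{1+G}+\eta^2+\eta\le\frac G2+4\eta+5\eta^2.
$$

Thus $G\le8\eta+10\eta^2$, and so $\min\{1,G\}\le18\eta$. ∎

### B.2 Proof of Theorem 3

**First step: the version space.** This is the standard likelihood argument. Let $L=\ln(|\mathcal M|/\delta)$. For one sample, $\sqrt{P/P^\star}$ has mean $1-\mathbb E_\rho[h_P^2]/2$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$
\mathbb E_{\mathcal D}[\ln(P/P^\star)]\le-\mathbb E_\rho[h_P^2]+\frac{2L}n\qquad\text{for all }P\in\mathcal M.
$$

On this event, $P^\star\in\mathcal M_{\mathcal D}$, and every $P\in\mathcal M_{\mathcal D}$ satisfies $\mathbb E_\rho[h_P^2]\le4L/n$. The event does not depend on $\pi^*$, $C$ or $\omega$.

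**Second step: the tail condition.** Let $R=25C\overline\Gamma$. If $\overline\Gamma=(d+1)^2\omega^{d+2}$, then $W\le R$ by Theorem 2.

Otherwise $\overline\Gamma=\Gamma_k$ for some $k$. Theorem 1 and $k!\ge(k/e)^k$ give $H\,\mathbb E_\nu[W^k]\le(9eC\Gamma_k)^k\le R^k$. Hence

$$
\mathbb E_\nu[W\mathbf 1\{W>R\}]\le R^{1-k}\,\mathbb E_\nu[W^k]\le R/H.
$$

Lemma 8 applies in both cases.

**Third step: pessimism.** As in Uehara and Sun (2021), $P^\star\in\mathcal M_{\mathcal D}$ and the definition of $\hat\pi$ imply

$$
V^{\pi^*}_{P^\star}-V^{\hat\pi}_{P^\star}\le V^{\pi^*}_{P^\star}-\min_{P\in\mathcal M_{\mathcal D}}V^{\pi^*}_P\le18\sqrt{H^3\cdot25C\overline\Gamma\cdot4L/n}.\qquad∎
$$

### B.3 Proof of Proposition 4

The initial state has reward $0$ and two actions, which lead to states $u$ and $v$ respectively. The behavior policy chooses between them uniformly. Elsewhere actions have no effect, and the comparator and the behavior policy use the same fixed action.

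The state $v$ is absorbing with reward $1-H\sqrt\xi/5$, and $u$ has reward $1$. Under $P^\star$, the state $u$ is absorbing. Under the other model $P'$, it moves with probability $\sqrt\xi$ to an absorbing state $\ominus$ with reward $0$, and otherwise stays.

Both models factor through the three next states $u,v,\ominus$. The optimal policy of $P^\star$ goes to $u$ and has $W\le2$, so it is $(2,2)$-covered.

The squared total variation distance between the two models is at most $\xi$ at every pair. CPPO-TV therefore keeps both for every dataset. Under $P'$, the value of $u$ is

$$
\frac H{1+\gamma H\sqrt\xi}\le H\Big(1-\frac{H\sqrt\xi}4\Big),
$$

where we used $\gamma\ge1/2$ and $H\sqrt\xi\le1$. This is less than the value of $v$. So CPPO-TV goes to $v$ and loses $\gamma H^2\sqrt\xi/5\ge H^2\sqrt\xi/10$. ∎

## Appendix C: Missing Proofs in Section 6

### C.1 Proof of Theorem 5

**First step: choose the parameters.** Let $k_0$ be the largest integer $j\ge1$ with $j^j\omega^{j(j-1)/2}\le H$. By maximality, $H<(k_0+1)^{k_0+1}\omega^{k_0(k_0+1)/2}$. It follows that

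$$
\Gamma\le\Gamma_{k_0}\le\frac{(k_0+1)^{1+1/k_0}}{k_0}\,\omega^{k_0+1}\le4\omega^{k_0+1},\qquad k_0\le1+\sqrt{\frac{2\ln H}{\ln\omega}}.\tag{10}
$$

Set

$$
k=\min\{k_0,\ d-\ell-3\},\qquad\alpha=\frac{H^{1/k}}{k\,\omega^{(k-1)/2}}.
$$

Then $1\le k\le H$ and $\alpha\ge1$. For $1\le j\le k$, define

$$
t_j=\frac1{k\alpha\omega^{j-1}},\qquad\omega_1=\min\{2\alpha,\omega\},\qquad\omega_j=\omega\ \ (j\ge2),\qquad\Omega_j=\omega_1\cdots\omega_j,
$$

and let $\Omega_0=1$. Each $\omega_j$ lies in $[2,\omega]$, and

$$
t_j\le\frac1k,\qquad t_j\Omega_j\le\frac2k,\qquad\prod_{j=1}^kt_j=\frac1H,\qquad\omega\Omega_k=\min\{2\Gamma_k,\omega^{k+1}\}\ge\frac{\underline\Gamma}4.\tag{11}
$$

The last inequality follows from (10) when $k=k_0$, and from $k+1=d-\ell-2$ otherwise. Finally, put

$$
\Lambda=\frac C{16},\quad p=\frac\ell H,\quad m=\lfloor\log_2N\rfloor,\quad\epsilon_0=\frac1{360},\quad\Delta=\frac{\epsilon_0}{200}\min\Big\{1,\sqrt{\frac{HC\underline\Gamma\ln(N/\delta)}n}\Big\}.
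$$

**Second step: construct the MDPs.** We use $\ell+k+3\le d$ latent labels:

- gates $g_1,\dots,g_\ell$;
- rungs $z_0,\dots,z_k$, where we also write $g_{\ell+1}=z_0$;
- two absorbing labels $\oplus$ and $\ominus$.

The label $z_k$ emits a state uniformly from the *decision states* $x_1,\dots,x_m$. Every other label emits a single state with the same name. These emission distributions are the coordinates of $\mu^\star$, and $\Psi=\{\mu^\star\}$.

Let $\mathcal A=\{+1,0,-1\}$. For $\theta\in\{\pm1\}^m$, the feature $\phi_\theta(s,a)$ is the distribution of the next label in the table below. The table also defines $\pi_b$. The number $b\in[1/\omega,1]$ is chosen in the third step.

| State | Action | Next label | Probability under $\pi_b$ |
|---|---|---|---|
| $g_i$, $i\le\ell$ | $+1$ | $g_{i+1}$ with probability $p$, else $g_i$ | $b$ |
| $g_i$, $i\le\ell$ | $0$ or $-1$ | $\ominus$ | $(1-b)/2$ each |
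| $z_{j-1}$, $j\le k$ | $+1$ (climb) | $z_j$ with probability $t_j$, else $z_0$ | $1/\omega_j$ |
| $z_{j-1}$, $j\le k$ | $-1$ (jump) | $z_j$ | $t_j/(2k\omega_j)$ |
| $z_{j-1}$, $j\le k$ | $0$ (reset) | $z_0$ | the rest, at least $1/4$ |
| $x_i$ | $a$ | $\oplus$ with probability $\frac12+a\theta_i\Delta$, else $\ominus$ | $1/\omega$ for each of $\pm1$, the rest on $0$ |
| $\oplus,\ominus$ | any | the same label | all on $0$ |

Let $P_\theta$ be the resulting transition and $\Phi=\{\phi_\theta\}$, so that $|\Phi|=2^m\le N$. The initial distribution puts mass $1/2$ on $g_1$ and $1/4$ on each of $\oplus$ and $\ominus$. The reward is $1$ at $\oplus$. It is $0$ at $\ominus$ and for every jump. All other rewards are $1/2$.

The comparator $\pi^*=\pi^*_\theta$ plays $+1$ on gates and rungs, $\theta_i$ at $x_i$, and $0$ at the absorbing states. Thus $\pi^*\le\omega\pi_b$.

The behavior policy plays $+1$ and $-1$ equally often at each $x_i$. Its state-to-state transition matrix, and hence $\rho$, is therefore independent of $\theta$. The same $\rho$ arises for the auxiliary model $P_0$ obtained by setting $\theta=0$.

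**Third step: compute the occupancy measures.** Write $\gamma'=\gamma(1-p)$, so that $1-\gamma'=(1+\gamma\ell)/H$. By (4), one unit of inflow to $g_i$ produces occupancy $1/(1-\gamma')$ of the pair $(g_i,+1)$ under $\pi^*$. Under $\pi_b$ it produces $b/(1-\gamma'b)$. Hence

$$
W(g_i,+1)=\lambda^i,\qquad\lambda=1+\frac{1/b-1}{1-\gamma'}.
$$

As $b$ decreases from $1$ to $1/\omega$, the number $\lambda$ increases continuously from $1$ to at least $1+\omega H/(4\ell)$. By (3), we can choose $b$ so that $\lambda^\ell=\Lambda$.

Under $\pi^*$, the inflow from the last gate to $z_0$ is $I=\gamma p\,\nu(g_\ell)$. Under $\pi_b$ it is $I/\Lambda$. Since $\gamma\ge1/2$,

$$
HI=\frac12\Big(\frac{\gamma\ell}{1+\gamma\ell}\Big)^\ell\in\Big[\frac{e^{-2}}2,\ \frac12\Big].
$$

Write $\nu(z_k)$ and $\rho(z_k)$ for the total masses of the decision states. For $0\le j\le k$, equation (4) gives $\nu(z_j)=\beta_j\nu(z_0)$ and $\rho(z_j)=\beta'_j\rho(z_0)$, where

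$$
\beta_j=\gamma^jt_1\cdots t_j,\qquad\beta'_j=\beta_j\,\frac{(1+\frac1{2k})^j}{\Omega_j}\le\beta_j.
$$

Summing (4) over all rungs gives $\sum_{j<k}\nu(z_j)+H\nu(z_k)=HI$. The same identity holds for $\rho$ with $I/\Lambda$ in place of $I$. Thus

$$
\nu(z_0)=\frac{HI}B,\qquad\rho(z_0)=\frac{HI}{\Lambda B'},\qquad B=\sum_{j<k}\beta_j+H\beta_k,\qquad B'=\sum_{j<k}\beta'_j+H\beta'_k.
$$

By (11), $\sum_{j<k}\beta_j\le2$ and $H\beta_k=\gamma^k\le1$. So $1\le B'\le B\le3$. We also have $\gamma^k\ge\gamma^H\ge1/4$ and $(1+\frac1{2k})^k\le2$. Consequently,

$$
\frac{\Lambda\Omega_j}6\le\frac{\nu(z_j)}{\rho(z_j)}\le\Lambda\Omega_j,\qquad H\nu(z_k)\ge\frac{e^{-2}}{24}\ge\frac1{180},\qquad\rho(z_k)\le\frac1{H\Lambda\Omega_k}.\tag{12}
$$

**Fourth step: verify feature coverage.** Fix a vector $v$ indexed by the labels, and write $v_j$ for its coordinate at $z_j$. We split

$$
v^\top\Sigma_{\pi^*}v=\sum_{s,a}\nu(s,a)\,(v^\top\phi_\theta(s,a))^2
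$$

into three parts, and bound each by terms of $v^\top\Sigma_\rho v$.

*Gates.* Here $W\le\Lambda$. So this part is at most $\Lambda$ times the gate terms of $v^\top\Sigma_\rho v$.

*Decision states and absorbing states.* Their features are distributions on $\{\oplus,\ominus\}$. Since $\rho(\oplus),\rho(\ominus)\ge1/4$, this part is at most

$$
v_\oplus^2+v_\ominus^2\le4\rho(\oplus)v_\oplus^2+4\rho(\ominus)v_\ominus^2.
$$

*Rungs.* Climbing from $z_{j-1}$ contributes

$$
\nu(z_{j-1})\big((1-t_j)v_0+t_jv_j\big)^2\le\nu(z_{j-1})\big(2v_0^2+2t_j^2v_j^2\big).
$$

The total coefficient of $v_0^2$ is

$$
2\sum_{j<k}\nu(z_j)\le4\nu(z_0)\le4\Lambda\rho(z_0)\le16\Lambda\,\rho(z_0,\text{reset}).
$$

By (11) and (12), the coefficient of $v_j^2$ for $j\ge1$ is

$$
2t_j^2\nu(z_{j-1})\le2t_j^2\Lambda\Omega_{j-1}\rho(z_{j-1})=4kt_j\Omega_j\Lambda\,\rho(z_{j-1},\text{jump})\le8\Lambda\,\rho(z_{j-1},\text{jump}).
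$$

The features of $(z_0,\text{reset})$ and $(z_{j-1},\text{jump})$ are the unit vectors at $z_0$ and $z_j$. So $\rho(z_0,\text{reset})v_0^2$ and $\rho(z_{j-1},\text{jump})v_j^2$ are terms of $v^\top\Sigma_\rho v$.

No term of $v^\top\Sigma_\rho v$ has been used twice. Hence $\Sigma_{\pi^*}\preceq16\Lambda\Sigma_\rho=C\Sigma_\rho$, and $\pi^*$ is $(C,\omega)$-covered.

**Fifth step: compute the values.** A trajectory visits a decision state at most once. Let $\tau$ be the time of this visit, with $\tau=\infty$ if there is none. For any policy $\pi$, possibly history-dependent, define

$$
y_i(\pi)=m\,\mathbb E^\pi[\gamma^\tau a_\tau\mathbf 1\{\tau<\infty,\ s_\tau=x_i\}].
$$

This does not depend on $\theta$, because no transition before time $\tau$ does. It lies in $[-1,1]$, because the decision state is drawn uniformly.

Subtract $1/2$ from all rewards. The contributions of trajectories starting at $\oplus$ and at $\ominus$ then cancel. A trajectory starting at $g_1$ collects no positive reward up to and including time $\tau$. Playing $a$ at $x_i$ yields expected discounted reward $\gamma^{\tau+1}H\Delta a\theta_i$ afterward. Therefore

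$$
V^\pi_{P_\theta}\le\frac H2+\gamma H\Delta\cdot\frac1m\sum_{i=1}^m\theta_iy_i(\pi).\tag{13}
$$

The comparator never jumps and never leaves a gate for $\ominus$, so it attains equality in (13). By (12),

$$
V^{\pi^*}_{P_\theta}=\frac H2+\gamma H\Delta\cdot H\nu(z_k)\ge\frac H2+2\epsilon_0\gamma H\Delta.\tag{14}
$$

**Sixth step: bound the information in the data.** Draw $\theta$ uniformly. Let $\mathbb Q_1$ be the joint law of $\theta$, the data and $\hat\pi$ when the data come from $P_\theta$. Let $\mathbb Q_0$ be this law when the data come from $P_0$. Let $J=\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)+\mathrm{KL}(\mathbb Q_0\|\mathbb Q_1)$.

Only samples at the pairs $(x_i,\pm1)$ contribute to $J$. Using $\Delta\le1/4$, (11), (12) and the definition of $\Delta$,

$$
J=n\rho(z_k)\,\frac2\omega\,\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le\frac{16n\Delta^2}{H\Lambda\omega\Omega_k}\le\frac{1024\,n\Delta^2}{HC\underline\Gamma}\le\frac{\epsilon_0^2}{32}\ln\frac N\delta.\tag{15}
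$$

Consider the event

$$
E=\Big\{\frac1m\sum_i\theta_iy_i(\hat\pi)>\epsilon_0\Big\},
$$

and write $p_0=\mathbb Q_0(E)$ and $p_1=\mathbb Q_1(E)$. Under $\mathbb Q_0$, the output is independent of $\theta$. Symmetry and Hoeffding's inequality give $p_0\le\min\{1/2,\ e^{-m\epsilon_0^2/2}\}$.

Suppose that $p_1\ge1-\delta$. By data processing,

$$
J\ge(p_1-p_0)\ln\frac{p_1(1-p_0)}{p_0(1-p_1)}\ge\frac14\Big(\ln\frac3{8\delta}+\frac{m\epsilon_0^2}2\Big)\ge\frac{\epsilon_0^2}{16}\ln\frac N\delta.
$$

The last inequality uses $\ln\frac3{8\delta}\ge\frac14\ln\frac1\delta$ for $\delta\le1/4$, and $m\ge\frac12\ln N$. This contradicts (15).

Hence, for some $\theta$, the event $E$ fails with probability greater than $\delta$ under $P_\theta$. When it fails, (13) and (14) give

$$
V^{\pi^*}_{P_\theta}-V^{\hat\pi}_{P_\theta}\ge\epsilon_0\gamma H\Delta\ge\frac{\epsilon_0H\Delta}2.
$$

This is the claimed bound, with $c=\epsilon_0^2/400$.

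**Seventh step: optimality of the comparator.** Suppose $n\ge H^3C\underline\Gamma\ln(N/\delta)$, so that $H\Delta\le1/2$. Let $F(s)=V^{\pi^*}_{P_\theta}(s)-H/2$. On gates, rungs and decision states, $0\le F\le H\Delta$. Moreover $F(z_0)\le F(z_j)$ for $j<k$, because a trajectory from $z_0$ must pass through $z_j$ before it reaches a decision state.

We check the action values, also shifted by $H/2$, of all deviations from $\pi^*$.

- Leaving a gate for $\ominus$ has value $-\gamma H/2<0$.
- Resetting at $z_j$ has value $\gamma F(z_0)\le F(z_j)$.
- Jumping has value at most $-1/2+H\Delta\le0$.
- At $x_i$, action $a$ has value $\gamma H\Delta a\theta_i$, which is largest at $a=\theta_i$.

Actions have no effect at the absorbing states. Thus $\pi^*$ is greedy with respect to its own value function, and so it is optimal. ∎

### C.2 Proof of Proposition 6

Use the construction above with $\ell=1$ and $d=k+4$. The choice of $H$ gives $k_0=k$, $\alpha=1$ and $\Omega_k=2\omega^{k-1}$. By (12), the pairs $(x_i,\theta_i)$ have total $\nu$-mass at least $1/(180H)$. On these pairs,

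$$
W\ge\frac{\omega\Lambda\Omega_k}6=\frac{C\omega^k}{48}.
$$

This is the second claim. It also gives

$$
\mathbb E_\nu[W^k]\ge\frac1{180}\Big(\frac C{48k}\Big)^k\omega^{k(k+1)/2},
$$

and the first claim follows from $k^k\le e^kk!$. ∎

### C.3 Proof of Corollary 7

The upper bound is Theorem 3, since $\overline\Gamma\le\Gamma$. For the lower bound, (10) and the assumption on $d$ give $d-\ell-2\ge k_0+1$. Applying (10) again gives $\underline\Gamma\ge\Gamma/4$. Since $\epsilon<cH$, Theorem 5 shows that every algorithm fails with probability greater than $\delta$ on some instance unless

$$
n\ge\frac{c^2H^3C\,\Gamma\ln(N/\delta)}{4\epsilon^2}.\qquad∎
$$
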